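# Learning Observable POMDPs with Polynomially Many Episodes in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, FCE, for learning $\gamma$-observable Partially Observable Markov Decision Processes (POMDPs). It calls no oracle, never sees the latent state, and needs no reachability or rank condition on the transitions. From $\mathrm{poly}(|S|,|A|,|\Omega|,H,1/\gamma)\cdot\widetilde O(\varepsilon^{-2})$ episodes it builds a model that is $\varepsilon$-accurate in total variation under every policy. Here $S$, $A$ and $\Omega$ are the state, action and observation spaces, and $H$ is the horizon. Up to polynomial factors, the running time is $(|A||\Omega|)^{O(\gamma^{-2}\log(|S|H/\gamma\varepsilon))}$. As far as we know, this is the first algorithm for the problem that has both polynomial sample complexity and quasi-polynomial running time. We also show that one maximum likelihood fit and one ordinary planning call per episode suffice for $\widetilde O(\sqrt T)$ regret.

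## 1 Introduction

In many reinforcement learning problems the agent receives only noisy observations of the state. The standard model for this situation is the POMDP. A good action may depend on the whole history, and general POMDPs are intractable both statistically and computationally.

A widely studied remedy is *observability*: distinct distributions over states must induce noticeably distinct distributions over observations (Even-Dar et al., 2007). The condition does not restrict the transitions, so exploration remains hard. It also does not allow the agent to recover the state.

Two separate guarantees are known under this condition. Jin et al. (2020) and Liu et al. (2022) learn a near-optimal policy from polynomially many episodes. Their algorithms optimize jointly over policies and a nonconvex set of models, which is not known to be possible in subexponential time. Golowich et al. (2022b) learn in quasi-polynomial time, but use quasi-polynomially many episodes. Polynomial time should not be expected, since under the Exponential Time Hypothesis even planning in a known observable POMDP requires quasi-polynomial time (Golowich et al., 2022a). These results leave open whether one algorithm can achieve both guarantees.

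We show that one can.

**Contributions.** Our main result (Theorem 3.1) is an oracle-free algorithm with polynomial sample complexity and quasi-polynomial running time. It is reward-free, and its dependence on the accuracy is $\widetilde O(\varepsilon^{-2})$. The proof has three ingredients:

- a bonus that certifies the error of *any* sequence model, whether or not it is a POMDP;
- a linear program that extends statistics of three consecutive observations to long windows without compounding their errors;
- a short proof that beliefs forget their prior at rate $1-\Theta(\gamma^2)$ or faster.

A variant of the certificate gives $\widetilde O(\sqrt T)$ regret from a maximum likelihood oracle and an ordinary planner (Theorem 3.2).

**Comparison with Golowich et al. (2022b).** Like them, we approximate the POMDP by an MDP whose state is a window of $L$ recent steps, and we grow a pool of exploration policies. They estimate the transitions of this MDP by counting windows, which takes $(|A||\Omega|)^{\Theta(L)}$ episodes. We compute the transitions from polynomially many statistics, so most windows are never observed. Visit counts then no longer tell us which predictions to trust, and the certificate takes over that role. Our window is also shorter. Writing $\ell$ for the logarithm of the problem parameters, theirs has length of order $\min\{\gamma^{-4}\ell,\gamma^{-2}\ell^2\}$, and ours $\gamma^{-2}\ell$.

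**Additional Related Work.** Cai et al. (2024) obtain polynomial sample complexity in quasi-polynomial time when the latent state is visible during training. With similar access, Lee et al. (2023) reduce learning to planning with bonuses. We use no such access. Huang et al. (2024) give a PAC guarantee based on a constrained likelihood oracle and a bonus defined on whole trajectories. Our regret analysis follows theirs in comparing estimated and true predictive features. The $\sqrt T$ regret bounds of Liu et al. (2022) and Chen et al. (2023) rely on optimistic planning.

Statistics of three consecutive observations and telescoping operator errors come from spectral learning (Hsu et al., 2012; Jin et al., 2020). Uehara et al. (2022) represent latent values by functions of observations, as we do. Liu and Moitra (2025) use convex programs to control error growth in low-rank sequence models, given conditional queries.

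## 2 Preliminaries

### 2.1 Observable POMDPs

An episode has $H\ge2$ steps and starts from $s_1\sim\mu$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$ and chooses $a_h$. The state then moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. The sets $S,A,\Omega$ are finite, and $\mu,\mathbb O,\mathbb T$ are unknown. Rewards are known functions $r_h(o_h,a_h)\in[0,1]$.

Policies may depend on the whole history. We write $V^\pi$ for the expected total reward of $\pi$ and $d_h^\pi$ for the law of $s_h$ under $\pi$. For bookkeeping we add a step $0$ with one state, one observation and $\mathbb T_0(\cdot|s_0,a)=\mu$.

**Definition 2.1 (Observability).** The POMDP is $\gamma$-observable, for $\gamma\in(0,1]$, if $\|\mathbb O_h(p-p')\|_1\ge\gamma\|p-p'\|_1$ for all $h$ and all distributions $p,p'$ on $S$.

We assume this condition with a known $\gamma$. It covers the single-step $\alpha$-weakly revealing POMDPs of Liu et al. (2022), with $\gamma=\alpha/\sqrt{|S|}$. Set
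$$\kappa=2/\gamma,\qquad \Lambda=|S|\kappa .$$

**Lemma 2.2 (Bridge functions).** For every $h$ and $v\in[0,1]^S$ there is $g\in\mathbb R^\Omega$ with $\mathbb O_h^\top g=v$ and $\|g\|_\infty\le\kappa$. Consequently, $\mathbb O_h$ has a left inverse $G_h$ whose entries are at most $\kappa$ in absolute value.

### 2.2 Tables, Models and Forecasts

Fix an interval of steps $[j,e]$. A *history* at step $h$ is $\tau_h=(o_j,a_j,\dots,o_{h-1},a_{h-1})$, which is empty for $h=j$. A *table* on $[j,e]$ is a real function $F$ of $x=(\tau_e,o_e)$. For a policy $\sigma$ on this interval, let $\sigma(x)$ be the product of the probabilities it gives to the actions in $x$. Define
$$\|F\|_\sigma=\sum_x\sigma(x)|F(x)|,\qquad \|F\|=\max_\sigma\|F\|_\sigma=\sum_{o_j}\max_{a_j}\sum_{o_{j+1}}\cdots\max_{a_{e-1}}\sum_{o_e}|F(x)| .$$

A *model* $Q$ on $[j,e]$ specifies a law $Q(\cdot|\tau_h)$ of $o_h$ for every history. Multiplying these conditionals gives the weight $Q(\tau_h)$ and the tables $Q^{(h)}(\tau_h,o_h)$. Equivalently, a model is a family of nonnegative tables satisfying the linear equations
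$$\sum_oQ^{(j)}(o)=1,\qquad \sum_{o}Q^{(h+1)}(x,a,o)=Q^{(h)}(x).$$
When conditionals are recovered from tables, those at histories of weight zero are taken to be uniform. We write $\mathbb E_Q^\sigma$ for expectation when $\sigma$ is run in $Q$, and $\mathrm{TV}_\sigma(Q,Q')=\frac12\|Q^{(e)}-Q'^{(e)}\|_\sigma$.

The *forecast* of $Q$ at $\tau_h$ is the two-step table
$$\psi^Q(\tau_h)(o,a,o')=Q(o|\tau_h)\,Q(o'|\tau_h,o,a).$$
It has norm one. For any two-step table $Y$, let $\bar Y(o)=\sum_{o'}Y(o,a^\circ,o')$, where $a^\circ$ is a fixed action. Then $\|\bar Y\|_1\le\|Y\|$.

Let $P_{j,\nu}$ be the model obtained by starting the true POMDP from $s_j\sim\nu$. We write $P_{j,s}$ when $\nu$ is a point mass, and $P=P_{1,\mu}$. The forecasts of these models at step $h$ are mixtures of the tables
$$\Psi_h(s)(o,a,o')=\mathbb O_h(o|s)\sum_{s'}\mathbb T_h(s'|s,a)\,\mathbb O_{h+1}(o'|s').$$
For a state and action at step $h-1$, we also write $\Psi_h(s,a)=\sum_{s'}\mathbb T_{h-1}(s'|s,a)\Psi_h(s')$.

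## 3 Algorithm and Main Results

Forecast-Certified Exploration (FCE) maintains a pool $\Pi$ of policies. Given $\varepsilon,\delta\in(0,1)$, let $k$ be the least positive integer with $4\cdot10^4\,|S|^4H^6\gamma^{-4}\,k2^{-k}\le\varepsilon$. Set
$$\zeta=2^{-k},\qquad N=|S|Hk+1,\qquad M=HN,\qquad L=\min\{H-1,\lceil18k/\gamma^2\rceil\},$$
$$n=\left\lceil4\zeta^{-2}\big(|\Omega|^3\ln(2|A|)+\ln(2H|A|M/\delta)\big)\right\rceil .$$

**Probes.** A *probe* at step $h\in[1,H-1]$ is a pair $p=(\pi,\bar a)\in\Pi\times A$. Follow $\pi$ before step $h-1$, play $\bar a$ at step $h-1$, and play $a$ at step $h$. Let $Y_{p,\bar o}(o,a,o')$ be the probability that $(o_{h-1},o_h,o_{h+1})=(\bar o,o,o')$. Then
$$Y_{p,\bar o}=\sum_s d^\pi_{h-1}(s)\,\mathbb O_{h-1}(\bar o|s)\,\Psi_h(s,\bar a).\tag{1}$$
We form empirical estimates $\widehat Y_{p,\bar o}$ from $n$ episodes for each $a$.

Another $n$ episodes of each $\pi$ give the empirical law $\widehat q_j^{\,\pi}$ of every $o_j$. Let $\widehat q_j$ and $\nu_j$ be the averages of $\widehat q_j^{\,\pi}$ and $d_j^\pi$ over the pool, and let $P_j=P_{j,\nu_j}$.

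**The bonus.** For a two-step table $Y$, define
$$b_h(Y)=\min_{(\lambda_p)}\Big\{\Big\|Y-\sum_{p,\bar o}\lambda_p(\bar o)\widehat Y_{p,\bar o}\Big\|+\zeta\sum_p\|\lambda_p\|_\infty\Big\},$$
where $p$ ranges over the probes at step $h$ and $\lambda_p\in\mathbb R^\Omega$. The bonus is small when $Y$ is close to a moderate linear combination of measured tables. The total bonus of a policy in a model on $[j,e]$ is
$$\mathcal B(Q,\sigma)=\sum_{h=j}^{e-1}\mathbb E_Q^\sigma\big[b_h(\psi^Q(\tau_h))\big].$$

**Local models.** For $1\le j\le H-L$ we solve a feasibility program $\mathrm{LP}_j$. Its unknowns are a model $Q_j$ on $[j,j+L]$ and, for $j\le h<e\le j+L$, linear maps $K_{h,e}$ from $\mathbb R^\Omega$ to tables on $[h,e]$. The map $K_{e,e}$ is the identity. The intended role of $K_{h,e}$ is to turn the law of $o_h$ into the law of the whole interval. Define the residual
$$(R_{h,e}Y)(o,a,x)=(K_{h,e}\bar Y)(o,a,x)-\big(K_{h+1,e}Y(o,a,\cdot)\big)(x).$$
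The constraints are as follows.

- **(C1)** $\|K_{h,e}\mathbf 1_o\|\le\Lambda$ for every $o\in\Omega$.
- **(C2)** $\sum_{\bar o}\|R_{h,e}\widehat Y_{p,\bar o}\|\le2\Lambda\zeta$ for every probe $p$ at step $h$.
- **(C3)** $\|Q_j^{(e)}-K_{j,e}\widehat q_j\|\le\Lambda\zeta$ for $j\le e\le j+L$.

**The stitched model.** The model $\widehat P$ on $[1,H]$ predicts $o_h$ by applying $Q_j$, with $j=\max\{1,h-L\}$, to the history from step $j$ onward.

> **Algorithm 1: Forecast-Certified Exploration (FCE)**
>
> Let $\Pi$ contain the uniformly random policy. Repeat for at most $N$ rounds:
>
> 1. Estimate the probes and observation laws of every new policy in $\Pi$.
> 2. For $1\le j\le H-L$, solve $\mathrm{LP}_j$ (abort if it is infeasible) and compute $\sigma_j\in\arg\max_\sigma\mathcal B(Q_j,\sigma)$.
> 3. Form $\widehat P$ and compute $\pi^{(0)}\in\arg\max_\pi\mathcal B(\widehat P,\pi)$.
> 4. For $1\le j\le H-L$, let $\pi^{(j)}$ follow a uniformly drawn member of the current pool before step $j$, then follow $\sigma_j$, and then act arbitrarily.
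> 5. If $\mathcal B(\widehat P,\pi^{(0)})\le\varepsilon/(4\kappa)$, return $\widehat P$. Otherwise add $\pi^{(0)},\dots,\pi^{(H-L)}$ to $\Pi$.

**Theorem 3.1 (Guarantee for FCE).** In any $\gamma$-observable POMDP, with probability at least $1-\delta$, Algorithm 1 returns a model satisfying
$$\max_\pi\mathrm{TV}_\pi(\widehat P,P)\le\varepsilon .$$
It uses
$$\widetilde O\!\left(\frac{|S|^9|A|^2|\Omega|^3H^{15}}{\gamma^8\varepsilon^2}\right)$$
episodes. Its running time is $(|A||\Omega|)^{O(L)}\,\mathrm{poly}(|S|,H,1/\gamma,1/\varepsilon,\log(1/\delta))$, where $L=O(\gamma^{-2}\log(|S|H/\gamma\varepsilon))$. For any rewards, a $2H\varepsilon$-optimal policy can be computed from $\widehat P$ within the same time bound.

We have not optimized the polynomial, and it is larger than those known for computationally unrestricted algorithms.

**Computational efficiency of FCE.** A bound on $\|F\|$ can be written as linear inequalities with one auxiliary variable per prefix of $x$. Hence $\mathrm{LP}_j$ is a linear program of size $(|A||\Omega|)^{O(L)}\mathrm{poly}(M,H)$, and each evaluation of $b_h$ is a linear program with polynomially many variables. All coefficients are rational once $\gamma$ is rounded down to a power of two.

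The predictions and bonuses of $\widehat P$ depend only on the last $L$ steps. All maximizations over policies are therefore dynamic programs on $H(|A||\Omega|)^{O(L)}$ states.

**Regret with a likelihood oracle.** Suppose now that the true POMDP belongs to a known finite class $\mathcal P$ of $\gamma$-observable POMDPs on $S$. Let
$$\iota=\ln(4|\mathcal P|H|\Omega||A|/\delta),\qquad\beta=800\iota,\qquad\phi_{o,a}(Y)=(\bar Y,\,Y(o,a,\cdot))\in\mathbb R^{2|\Omega|}.$$
In episode $t\le T$, the algorithm FCE-MLE does the following.

1. Compute the maximum likelihood model in $\mathcal P$. Mix each of its emission laws with the uniform law, with weight $1/(2HT)$ on the latter. Call the result $Q$, with emissions $\mathbb O_h^Q$ and tables $\Psi_h^Q$.
2. From the earlier policies $\pi_i$ and histories $\tau_h^i$, form
$$\widehat\Sigma_{h,o,a}=\beta I+\sum_{i<t}\mathbf 1\{\pi_i(\tau_h^i,o)=a\}\,\widehat\phi_i\widehat\phi_i^\top,\qquad\widehat\phi_i=\phi_{o,a}(\psi^Q(\tau_h^i)).$$
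3. Attach to each action a signed coordinate vector $u\in\mathbb R^{2|\Omega|}$ that does not affect the dynamics. For $h<H$, add to the reward the term
$$\frac{4H\Lambda|\Omega|\sqrt\beta}{\mathbb O^Q_h(o|s)}\,\big\langle u,\ \widehat\Sigma_{h,o,a}^{-1/2}\,\phi_{o,a}(\Psi_h^Q(s))\big\rangle .$$
4. Compute an optimal deterministic policy in this POMDP and play its actions. Call the resulting policy $\pi_t$.

Step 2 counts the actions that earlier policies would have taken on observations they did not receive. This is the counterfactual confidence technique of Xu and Zeevi (2020), which Levy et al. (2024) combined with likelihood estimates and reward bonuses in contextual MDPs. Step 3 uses prediction actions to express a convex function of the belief (Spaan et al., 2015).

**Theorem 3.2 (Regret of FCE-MLE).** For $T\ge2$, with probability at least $1-\delta$,
$$\sum_{t=1}^T\big(\max_\pi V^\pi-V^{\pi_t}\big)=O\Big(|S|^2|\Omega|^4H^3\gamma^{-2}\sqrt{|A|\,T\,\iota\ln T}\Big).$$

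The planner is only called on $(\gamma/2)$-observable POMDPs with state space $S$. The proof is in Appendix B.

## 4 Analysis

We prove Theorem 3.1 in four steps:

1. Relate the bonus to the latent states that the pool visits.
2. Show that each local model is accurate under all policies.
3. Bound the bonus of the stitched model.
4. Bound the number of rounds.

The lemmas are proved in Appendix A. The *good event* is that all estimates made by the algorithm satisfy
$$\sum_{\bar o}\|\widehat Y_{p,\bar o}-Y_{p,\bar o}\|\le\zeta,\qquad\|\widehat q_j^{\,\pi}-\mathbb O_jd_j^\pi\|_1\le\zeta .$$
Every statement below that involves the estimates, except Lemma 4.2, is made on this event.

### A Key Technical Challenge

One could predict a window by multiplying $L$ estimated one-step operators. These estimates are unreliable in unexplored directions, so each multiplication may amplify the error by a polynomial factor. That approach again needs quasi-polynomially many episodes.

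Constraint (C1) instead bounds every multi-step predictor directly, so errors add up. However, the resulting error bound involves the unknown true forecasts, and it cannot tell us where to explore. The next lemma gives a bound that can be computed. We use the computable bound to choose policies and to stop, and the other bound to prove progress.

**Lemma 4.1 (Certificate).** For every model $Q$ on $[j,e]$, every distribution $\nu$ on $S$ and every policy $\sigma$,
$$\mathrm{TV}_\sigma(Q,P_{j,\nu})\le\kappa\,\|Q^{(j)}-\mathbb O_j\nu\|_1+2\kappa\,\mathcal B(Q,\sigma).$$

### Step 1: Establishing Properties of the Bonus

**Lemma 4.2 (Concentration).** The good event has probability at least $1-\delta$.

**Lemma 4.3 (The bonus controls linear maps).** The function $b_h$ is a seminorm, and $b_h(Y)\le\|Y\|$. Let $R$ be a linear map from two-step tables to a normed space, with operator norm at most $C$. If $\sum_{\bar o}\|R\widehat Y_{p,\bar o}\|\le C\zeta$ for all probes at step $h$, then
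$$\|RY\|\le C\,b_h(Y)\quad\text{for all }Y.$$
The condition on the probes holds whenever $R\Psi_h(s)=0$ for all $s$.

For the analysis only, define the coverage of a state by
$$c_h(s)=\max\Big\{\zeta,\ \max_{\pi\in\Pi}d_h^\pi(s)\Big\}.$$
A round is *quiet* if each of $\pi^{(0)},\dots,\pi^{(H-L)}$ visits every state $s$ at every step $h$ with probability at most $2c_h(s)$.

**Lemma 4.4 (True forecasts have small bonus).** In a quiet round, for every $j$ and every step $h$ at which the forecast is defined,
$$\mathbb E^{\sigma_j}_{P_j}\big[b_h(\psi^{P_j}(\tau_h))\big]\le4\Lambda\zeta,\qquad\mathbb E^{\pi^{(0)}}_{P}\big[b_h(\psi^{P}(\tau_h))\big]\le4\Lambda\zeta .$$

### Step 2: Bounding the Error of the Local Models

**Lemma 4.5 (Errors add up).** The program $\mathrm{LP}_j$ is feasible. Every solution satisfies, for all $\sigma$ and $j\le e\le j+L$,
$$\|Q_j^{(e)}-P_j^{(e)}\|_\sigma\le2\Lambda\zeta+2\Lambda\sum_{h=j}^{e-1}\mathbb E_{P_j}^\sigma\big[b_h(\psi^{P_j}(\tau_h))\big].$$

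The right side does not depend on the action of $\sigma$ at step $e-1$. This matters in the next lemma, because a forecast describes all actions.

**Lemma 4.6 (Comparing bonuses).** For models $Q,Q'$ on the same interval,
$$\mathbb E_Q^\sigma\big[b_h(\psi^Q(\tau_h))\big]\le\mathbb E_{Q'}^\sigma\big[b_h(\psi^{Q'}(\tau_h))\big]+\max_{\sigma'}\|Q^{(h+1)}-Q'^{(h+1)}\|_{\sigma'},$$
where $\sigma'$ ranges over the policies that agree with $\sigma$ before step $h$.

**Corollary 4.7 (Uniform local accuracy).** In a quiet round, for all $j$ and $j\le e\le j+L$,
$$\|Q_j^{(e)}-P_j^{(e)}\|\le\xi:=46\,\kappa\Lambda^2H^2\zeta .$$

### Step 3: Stitching the Local Models

The local models start from $\nu_j$ rather than from the true belief. The next lemma shows that this discrepancy fades. Its proof uses a square-root potential, as in Golowich et al. (2022a), with conditional variance in place of relative entropy.

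**Lemma 4.8 (Forgetting the prior).** Let $z$ denote the history of steps $j,\dots,j+L-1$. For all $\nu$, $s$ and $\sigma$,
$$\nu(s)\,\mathbb E^\sigma_{P_{j,s}}\big\|P_{j,s}(\cdot|z)-P_{j,\nu}(\cdot|z)\big\|_1\le\tfrac12(1-\gamma^2/9)^{L/2}.$$

**Lemma 4.9 (Bonus of the stitched model).** In a quiet round, $\mathcal B(\widehat P,\pi^{(0)})\le6H^2|S|M\xi$.

### Step 4: Deriving the Main Theorem

**Proof of Theorem 3.1.** Assume the good event, so that no program is infeasible.

*Termination.* The potential $\sum_{h=1}^H\sum_s\log_2c_h(s)$ lies in $[-|S|Hk,0]$ and never decreases. It increases by more than one whenever the policies of a non-quiet round are added. Hence, unless the algorithm has already returned, one of the $N$ rounds is quiet. In that round, Lemma 4.9 and $M\le2|S|H^2k$ give
$$4\kappa\,\mathcal B(\widehat P,\pi^{(0)})\le1104\,\kappa^2\Lambda^2|S|H^4M\zeta\le35328\,|S|^4H^6\gamma^{-4}k\zeta\le\varepsilon,$$
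so the algorithm returns.

*Accuracy.* Since $\nu_1=\mu$, constraint (C3) with $j=e=1$ gives $\|\widehat P^{(1)}-\mathbb O_1\mu\|_1\le(\Lambda+1)\zeta$. The policy $\pi^{(0)}$ maximizes the bonus. Whenever the algorithm returns, Lemma 4.1 therefore shows that for every $\pi$,
$$\mathrm{TV}_\pi(\widehat P,P)\le\kappa(\Lambda+1)\zeta+\varepsilon/2\le\varepsilon .$$
The value of each policy differs between the two models by at most $H\varepsilon$. An optimal policy for $\widehat P$ is thus $2H\varepsilon$-optimal.

*Cost.* Each round adds at most $H$ policies, so at most $M$ policies are ever probed. Each costs at most $H|A|^2n$ episodes. Substituting $1/\zeta=\widetilde O(|S|^4H^6/(\gamma^4\varepsilon))$ gives the stated count. The running time was bounded in Section 3. ∎

## 5 Discussion and Conclusion

Observable POMDPs can be learned from polynomially many episodes in quasi-polynomial time. The algorithm never estimates the latent parameters. It fits a larger model by linear programming and checks that model's forecasts against measured statistics.

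Our $\sqrt T$ regret bound still uses a likelihood oracle. Without one, exploring with FCE and then committing gives $\widetilde O(T^{2/3})$ regret with a polynomial coefficient. We do not know whether $\sqrt T$ regret with a polynomial coefficient is possible in quasi-polynomial time. Reducing the polynomial in Theorem 3.1 is also open.

## Appendix A: Proofs

### A.1 Bridge Functions and the Certificate

**Proof of Lemma 2.2.** If the entries of $u\in\mathbb R^S$ sum to zero, then $u$ is a multiple of a difference of distributions. Hence
$$|\langle v,u\rangle|=|\langle v-\tfrac12\mathbf 1,u\rangle|\le\tfrac12\|u\|_1\le\|\mathbb O_hu\|_1/(2\gamma).$$
By the Hahn–Banach theorem, there is $g'$ with $\|g'\|_\infty\le1/(2\gamma)$ and $\langle g',\mathbb O_hu\rangle=\langle v,u\rangle$ for all such $u$. Thus $\mathbb O_h^\top g'-v=c\mathbf 1$ for a constant with $|c|\le1+1/(2\gamma)$. Take $g=g'-c\mathbf 1$. The rows of $G_h$ are obtained by applying this to the indicators of the states. ∎

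**Proof of Lemma 4.1.** Fix a function $f(\tau_e,o_e)\in[0,1]$. For a history $\tau$ at step $h$, let $v_\tau(s)\in[0,1]$ be the expectation of $f$ when the past is $\tau$, the state is $s_h=s$, and the remaining steps are generated by the true POMDP and $\sigma$. This is defined even if $\tau$ has probability zero.

Choose $g_\tau$ with $\mathbb O_h^\top g_\tau=v_\tau$ and $\|g_\tau\|_\infty\le\kappa$. At step $e$, take $g_\tau=f(\tau,\cdot)$. For $h<e$, define
$$\ell_\tau(Y)=\sum_{o,a}\sigma(a|\tau,o)\,\langle g_{(\tau,o,a)},Y(o,a,\cdot)\rangle-\langle g_\tau,\bar Y\rangle .$$

Let $\Phi_h=\mathbb E_Q^\sigma\langle g_{\tau_h},Q(\cdot|\tau_h)\rangle$. Then $\Phi_e=\mathbb E_Q^\sigma f$ and $\Phi_{h+1}-\Phi_h=\mathbb E_Q^\sigma[\ell_{\tau_h}(\psi^Q(\tau_h))]$. Also, $\mathbb E^\sigma_{P_{j,\nu}}f=\langle g_\emptyset,\mathbb O_j\nu\rangle$. Therefore
$$\mathbb E_Q^\sigma f-\mathbb E^\sigma_{P_{j,\nu}}f=\langle g_\emptyset,Q^{(j)}-\mathbb O_j\nu\rangle+\sum_{h=j}^{e-1}\mathbb E_Q^\sigma\big[\ell_{\tau_h}(\psi^Q(\tau_h))\big].\tag{2}$$

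We have $|\ell_\tau(Y)|\le2\kappa\|Y\|$. By the definition of $v_\tau$,
$$\ell_\tau(\Psi_h(s))=\sum_{o,a}\sigma(a|\tau,o)\,\mathbb O_h(o|s)\sum_{s'}\mathbb T_h(s'|s,a)\,v_{(\tau,o,a)}(s')-v_\tau(s)=0 .$$
Lemma 4.3, proved next, gives $|\ell_\tau(Y)|\le2\kappa\,b_h(Y)$. Substitute this into (2) and maximize over $f$. ∎

### A.2 Properties of the Bonus (Step 1)

**Proof of Lemma 4.2.** Each policy is fixed before its episodes are collected. For a given probe, $\sum_{\bar o}\|\widehat Y_{p,\bar o}-Y_{p,\bar o}\|$ is the maximum of
$$\sum_{\bar o,o,o'}\chi(\bar o,o,o')\,(\widehat Y_{p,\bar o}-Y_{p,\bar o})(o,\alpha(\bar o,o),o')$$
over signs $\chi$ and maps $\alpha:\Omega^2\to A$. There are at most $(2|A|)^{|\Omega|^3}$ such pairs.

Fix one pair. Then $n$ times the displayed quantity is a sum of $n|A|$ independent centered variables, each bounded by $2$. The law of $(o_{h-1},o_h)$ does not depend on $a_h$, so the total variance is at most $n\sum_a\Pr(\alpha(o_{h-1},o_h)=a)=n$. By Bernstein's inequality, the quantity exceeds $\zeta$ with probability at most $e^{-n\zeta^2/4}$.

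Hoeffding's inequality gives the same bound for each of the $2^{|\Omega|}$ sign tests of $\widehat q_j^{\,\pi}$. A union bound over the tests and over at most $2H|A|M$ estimates completes the proof. ∎

**Proof of Lemma 4.3.** The objective defining $b_h$ is a seminorm of the pair $(Y,\lambda)$, so its minimum over $\lambda$ is a seminorm of $Y$. Taking $\lambda=0$ gives $b_h(Y)\le\|Y\|$. For any $\lambda$,
$$\|RY\|\le C\Big\|Y-\sum_{p,\bar o}\lambda_p(\bar o)\widehat Y_{p,\bar o}\Big\|+\sum_p\|\lambda_p\|_\infty\sum_{\bar o}\|R\widehat Y_{p,\bar o}\| .$$
Minimizing over $\lambda$ proves the bound. If $R$ vanishes on every $\Psi_h(s)$, then $RY_{p,\bar o}=0$ by (1), and the condition on the probes follows from the good event. ∎

**Proof of Lemma 4.4.** We first show that
$$b_h(\Psi_h(s,a))\le2\kappa\zeta/c_{h-1}(s).\tag{3}$$
Write $c=c_{h-1}(s)$. If $c=\zeta$, then (3) holds because its left side is at most one. Otherwise some $\pi\in\Pi$ has $d_{h-1}^\pi(s)=c$. Let $p=(\pi,a)$, and let $g$ be a bridge function for the indicator of $s$ at step $h-1$. By (1),
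$$\sum_{\bar o}g(\bar o)Y_{p,\bar o}=c\,\Psi_h(s,a).$$
Take $\lambda_p=g/c$ and set the other coefficients to zero. Each of the two terms defining $b_h$ is then at most $\kappa\zeta/c$, which proves (3).

Under $\pi^{(j)}$, the steps in $[j,j+L]$ are distributed as when $\sigma_j$ is run in $P_j$. Moreover,
$$\psi^{P_j}(\tau_h)=\mathbb E[\Psi_h(s_{h-1},a_{h-1})\mid\tau_h].$$
By convexity of $b_h$, (3) and quietness, the expected bonus is at most
$$\sum_s2c_{h-1}(s)\cdot\frac{2\kappa\zeta}{c_{h-1}(s)}\le4\Lambda\zeta .$$
The same argument applies to $\pi^{(0)}$ and $P$. ∎

### A.3 Local Models (Step 2)

**Proof of Lemma 4.5.** Constraint (C1) implies $\|K_{h,e}q\|\le\Lambda\|q\|_1$, which also holds for $h=e$. Hence
$$\|R_{h,e}Y\|\le\Lambda\|\bar Y\|_1+\Lambda\sum_o\max_a\|Y(o,a,\cdot)\|_1\le2\Lambda\|Y\| .$$

*Feasibility.* Take $Q_j=P_j$ and, for $h<e$,
$$K_{h,e}q=\sum_s(G_hq)(s)\,P_{h,s}^{(e)} .$$
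Each $P^{(e)}_{h,s}$ has norm one, so (C1) holds. For all $h\le e$ and all distributions $\nu$ we have $K_{h,e}\mathbb O_h\nu=P^{(e)}_{h,\nu}$. Together with $\|\widehat q_j-\mathbb O_j\nu_j\|_1\le\zeta$, this gives (C3). It also gives $R_{h,e}\Psi_h(s)=0$, because
$$P^{(e)}_{h,s}(o,a,x)=\mathbb O_h(o|s)\sum_{s'}\mathbb T_h(s'|s,a)\,P^{(e)}_{h+1,s'}(x).$$
Constraint (C2) now follows from Lemma 4.3.

*Accuracy.* Take any solution. By (C2) and Lemma 4.3, $\|R_{h,e}Y\|\le2\Lambda\,b_h(Y)$. For $j\le h\le e$, define a table on $[j,e]$ by
$$F_h(\tau_h,x)=P_j(\tau_h)\,\big(K_{h,e}P_j(\cdot|\tau_h)\big)(x).$$
Then $F_e=P_j^{(e)}$ and $F_j=K_{j,e}\mathbb O_j\nu_j$. By (C1) and (C3), $\|Q_j^{(e)}-F_j\|\le2\Lambda\zeta$. Consecutive tables differ by
$$(F_h-F_{h+1})(\tau_h,\cdot)=P_j(\tau_h)\,R_{h,e}\psi^{P_j}(\tau_h).$$
Thus $\|F_h-F_{h+1}\|_\sigma\le2\Lambda\,\mathbb E^\sigma_{P_j}[b_h(\psi^{P_j}(\tau_h))]$. Sum over $h$. ∎

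**Proof of Lemma 4.6.** By homogeneity,
$$\mathbb E_Q^\sigma[b_h(\psi^Q(\tau_h))]=\sum_{\tau_h}\sigma(\tau_h)\,b_h\big(Q^{(h+1)}(\tau_h,\cdot)\big),$$
and likewise for $Q'$. By Lemma 4.3, the difference between the two is at most
$$\sum_{\tau_h}\sigma(\tau_h)\sum_o\max_a\sum_{o'}\big|(Q^{(h+1)}-Q'^{(h+1)})(\tau_h,o,a,o')\big| .$$
Let $\sigma'$ follow $\sigma$ before step $h$ and then play the maximizing action. ∎

**Proof of Corollary 4.7.** Recall that $\Lambda\ge2$. If $\sigma'$ agrees with $\sigma_j$ before step $h$, then Lemmas 4.4 and 4.5 give
$$\|Q_j^{(h+1)}-P_j^{(h+1)}\|_{\sigma'}\le2\Lambda\zeta+8\Lambda^2H\zeta\le9\Lambda^2H\zeta .$$
By Lemmas 4.4 and 4.6,
$$\max_\sigma\mathcal B(Q_j,\sigma)=\mathcal B(Q_j,\sigma_j)\le H(4\Lambda\zeta+9\Lambda^2H\zeta)\le11\Lambda^2H^2\zeta .$$
Constraint (C3) gives $\|Q_j^{(j)}-\mathbb O_j\nu_j\|_1\le(\Lambda+1)\zeta\le\Lambda^2\zeta$. By Lemma 4.1, every $\sigma$ satisfies
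$$2\,\mathrm{TV}_\sigma(Q_j,P_j)\le2\kappa\Lambda^2\zeta+44\kappa\Lambda^2H^2\zeta\le\xi .$$
This proves the claim for $e=j+L$. The other values of $e$ follow by marginalizing. ∎

### A.4 Stitching (Step 3)

**Proof of Lemma 4.8.** Run $\sigma$ in the true POMDP from $s_j\sim\nu$. Define
$$J=\mathbf 1\{s_j=s\},\qquad f_h=\mathbb E[J\mid\tau_h,s_h],\qquad W_h=\mathrm{Var}(f_h\mid\tau_h).$$
Let $s'$ range over the values of $s_{j+L}$. Bayes' rule gives
$$\Pr(J=1|z)\,\big(\Pr(s'|z,J=1)-\Pr(s'|z)\big)=\Pr(s'|z)\,\big(f_{j+L}(z,s')-\mathbb E[J|z]\big).$$
Emissions do not increase $\ell_1$ distance. The left side of the lemma is therefore at most
$$\mathbb E\big|f_{j+L}-\mathbb E[J|z]\big|\le\mathbb E\sqrt{W_{j+L}} .$$
Since $W_j\le1/4$, it suffices to prove
$$\mathbb E\big[\sqrt{W_{h+1}}\mid\tau_h\big]\le\sqrt{(1-\gamma^2/9)\,W_h}.\tag{4}$$

Condition on $\tau_h$ from now on. Given $s_h$, the triple $(o_h,a_h,s_{h+1})$ is independent of $J$. Hence $f_{h+1}=\mathbb E[f_h\mid o_h,a_h,s_{h+1}]$. Given $o_h$, the action is independent of $s_h$. It follows that
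$$W_{h+1}\le\mathrm{Var}(f_h\mid o_h).$$
This proves (4) when $W_h=0$. Otherwise, let $p$ be the law of $s_h$ and set $g(s_h)=(f_h-\mathbb Ef_h)/\sqrt{W_h}$. We bound $\mathbb E\sqrt{\mathrm{Var}(g|o_h)}$ in two cases.

*Case 1: $\mathbb E|g|\ge1/3$.* The entries of the pointwise product $pg$ sum to zero. Observability gives
$$\mathbb E\big|\mathbb E[g|o_h]\big|=\|\mathbb O_h(pg)\|_1\ge\gamma/3 .$$
Thus $\mathbb E\,\mathrm{Var}(g|o_h)\le1-\gamma^2/9$, and (4) follows from Jensen's inequality.

*Case 2: $\mathbb E|g|<1/3$.* The vector $p'=pg^2$ is a distribution, and
$$\|p'-p\|_1=\mathbb E|g^2-1|\ge\mathbb E\big||g|-1\big|\ge2/3 .$$
So the total variation distance $\Delta$ between $\mathbb O_hp'$ and $\mathbb O_hp$ is at least $\gamma/3$. Also, $\mathrm{Var}(g|o)\le\mathbb E[g^2|o]=(\mathbb O_hp')(o)/(\mathbb O_hp)(o)$. By Le Cam's inequality,
$$\mathbb E\sqrt{\mathrm{Var}(g|o_h)}\le\sum_o\sqrt{(\mathbb O_hp')(o)\,(\mathbb O_hp)(o)}\le\sqrt{1-\Delta^2},$$
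which again gives (4). ∎

**Proof of Lemma 4.9.** For a history $\tau$ at step $i\in[j,j+L]$,
$$P_j(\tau)\big(Q_j(\cdot|\tau)-P_j(\cdot|\tau)\big)=(Q_j^{(i)}-P_j^{(i)})(\tau,\cdot)+\big(P_j(\tau)-Q_j(\tau)\big)Q_j(\cdot|\tau).$$
Corollary 4.7 therefore implies, for every $\sigma$,
$$\mathbb E_{P_j}^\sigma\|Q_j(\cdot|\tau_i)-P_j(\cdot|\tau_i)\|_1\le2\xi .\tag{5}$$

Fix $h<H$ and a policy $\pi'$ that agrees with $\pi^{(0)}$ before step $h$. We claim that for all $i\le h+1$,
$$\eta_i:=\mathbb E_P^{\pi'}\|\widehat P(\cdot|\tau_i)-P(\cdot|\tau_i)\|_1\le5|S|M\xi .$$
For $i\le L+1$ this follows from (5) with $j=1$.

Now let $i>L+1$, let $j=i-L$, and let $z$ be the part of $\tau_i$ from step $j$ onward. In this case $L<H-1$, so the bound in Lemma 4.8 is at most $\zeta/2$. Since $j\le h$, quietness gives $d_j^{\pi'}\le2c_j$.

We have $P(\cdot|\tau_i)=\mathbb E[P_{j,s_j}(\cdot|z)\mid\tau_i]$. Given $s_j=s$ and the history before step $j$, the window $z$ is generated by running some policy in $P_{j,s}$. By convexity,
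$$\eta_i\le\sum_sd_j^{\pi'}(s)\,\max_\sigma\mathbb E_{P_{j,s}}^\sigma\|Q_j(\cdot|z)-P_{j,s}(\cdot|z)\|_1 .$$

A state with $c_j(s)=\zeta$ contributes at most $4\zeta$. Every other state satisfies $d_j^{\pi'}(s)\le2M\nu_j(s)$. For such a state, apply the triangle inequality through $P_j(\cdot|z)$. Bound the first part by (5), using $\nu_j(s)P_{j,s}(z)\le P_j(z)$, and the second by Lemma 4.8. The contribution is at most $2M(2\xi+\zeta/2)\le5M\xi$, which proves the claim.

Replacing one conditional law at a time gives
$$\|\widehat P^{(h+1)}-P^{(h+1)}\|_{\pi'}\le\sum_{i\le h+1}\eta_i\le5H|S|M\xi .$$
By Lemmas 4.4 and 4.6, $\mathcal B(\widehat P,\pi^{(0)})\le H(4\Lambda\zeta+5H|S|M\xi)\le6H^2|S|M\xi$. ∎

## Appendix B: Regret Bound

We prove Theorem 3.2. All policies in this appendix are deterministic. Let $\Sigma_{h,o,a}$ be defined like $\widehat\Sigma_{h,o,a}$, using the true features $\phi_i=\phi_{o,a}(\psi^P(\tau_h^i))$. We omit the subscripts $h,o,a$ when they are clear.

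**Estimation.** Let $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and let $D_i^2$ denote this distance between trajectory laws under $\pi_i$. Let $x^i$ be the $i$th trajectory. For a fixed $P'\in\mathcal P$, the process
$$\prod_{i<t}\sqrt{P'(x^i)/P(x^i)}\;e^{D_i^2(P,P')/2}$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/4$ the likelihood maximizer satisfies $\sum_{i<t}D_i^2\le2\iota$ for all $t$. Smoothing moves each trajectory law by at most $1/T$ in $D^2$. Hence
$$\sum_{i<t}D_i^2(P,Q)\le6\iota,\qquad\|Q^{(1)}-P^{(1)}\|_1\le\sqrt{\beta/t}.$$

Fix a smoothed member $Q$ of the class and a triple $(h,o,a)$. Let
$$X_i=\mathbf 1\{\pi_i(\tau_h^i,o)=a\}\,\|\widehat\phi_i-\phi_i\|_1^2\in[0,16].$$
Since $\|p-q\|_1\le2D(p,q)$, the variable $X_i$ is at most $16$ times the $D^2$ distance between the two conditional laws of $(o_h,o_{h+1})$ given $\tau_h^i$ under $\pi_i$. The $P$-expectation of this conditional distance is at most $4D_i^2(P,Q)$. To see this, apply the triangle inequality for $D$ through the law that has the history marginal of $P$ and the conditionals of $Q$. Thus the mean of $X_i$ given the earlier episodes is at most $64D_i^2(P,Q)$.

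Now use $e^y\le1+2y$ on $[0,1]$, Ville's inequality, and a union bound over the class and the triples. With probability at least $1-\delta/4$,
$$\sum_{i<t}X_i\le128\sum_{i<t}D_i^2(P,Q)+16\iota$$
holds for all of them and all $t$. For the model used in episode $t$, the right side is at most $\beta$. Using $xx^\top\preceq2yy^\top+2\|x-y\|_1^2I$ in both directions, we get
$$\widehat\Sigma\preceq3\Sigma,\qquad\Sigma\preceq3\widehat\Sigma .\tag{6}$$

**Confidence bounds.** Identity (2) holds for any choice of bridge functions. Take $g_\tau=G_h^\top v_\tau$ for $h<H$, and put
$$m_{\tau,o,a}(s)=\mathbb O_h(o|s)\sum_{s'}\mathbb T_h(s'|s,a)\,v_{(\tau,o,a)}(s'),\qquad w_{\tau,o,a}=\big(-G_h^\top m_{\tau,o,a},\ g_{(\tau,o,a)}\big).$$
With $a=\pi(\tau,o)$ in each term, we have $v_\tau=\sum_om_{\tau,o,a}$. Therefore
$$\ell_\tau(Y)=\sum_o\langle w_{\tau,o,a},\phi_{o,a}(Y)\rangle .$$
Each $w=w_{\tau,o,a}$ satisfies $\|w\|_\infty\le\Lambda$ and is orthogonal to $\phi_{o,a}(\Psi_h(s))$ for all $s$. By (6),
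$$\|w\|_{\widehat\Sigma}^2\le3\|w\|_\Sigma^2=3\beta\|w\|_2^2\le6|\Omega|\Lambda^2\beta .$$

Again with $a=\pi(\tau_h,o)$, define
$$B_t(\pi)=\sqrt\beta\sum_{h<H}\mathbb E_Q^\pi\sum_o\big\|\widehat\Sigma^{-1/2}\phi_{o,a}(\psi^Q(\tau_h))\big\|_\infty,$$
$$U_t(\pi)=\sqrt\beta\sum_{h<H}\mathbb E_P^\pi\sum_o\big\|\phi_{o,a}(\psi^P(\tau_h))\big\|_{\Sigma^{-1}}.$$
Identity (2) and the Cauchy–Schwarz inequality give
$$\mathrm{TV}_\pi(Q,P)\le\Lambda\sqrt{\beta/t}+4\Lambda|\Omega|\,B_t(\pi).\tag{7}$$
The model $Q$ is a $(\gamma/2)$-observable POMDP, so we may exchange the roles of $P$ and $Q$. This gives
$$\mathrm{TV}_\pi(Q,P)\le2\Lambda\sqrt{\beta/t}+5\Lambda\sqrt{|\Omega|}\,U_t(\pi).\tag{8}$$

**Optimism.** In the planner's reward, the denominator cancels the probability of the observation. Averaging over the state turns $\Psi_h^Q(s)$ into $\psi^Q(\tau_h)$, and maximizing over $u$ yields the $\ell_\infty$ norm. Thus $\pi_t$ maximizes the sum of its value in $Q$ and $4H\Lambda|\Omega|B_t(\pi)$. Applying (7) to an optimal policy and to $\pi_t$ gives
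$$\max_\pi V^\pi-V^{\pi_t}\le2H\Lambda\sqrt{\beta/t}+8H\Lambda|\Omega|\,B_t(\pi_t).\tag{9}$$

**Summing the bonuses.** The norm $y\mapsto\sqrt\beta\|\widehat\Sigma^{-1/2}y\|_\infty$ is at most $\|y\|_1$. By (6), it is also at most $\sqrt{3\beta}\|y\|_{\Sigma^{-1}}$. Write $Q(\tau)\phi_{o,a}(\psi^Q(\tau))$ as $P(\tau)\phi_{o,a}(\psi^P(\tau))$ plus a difference. At each step, the $\ell_1$ norms of these differences, summed over $o$ and over the histories consistent with $\pi_t$, total at most $2(|\Omega|+1)\mathrm{TV}_{\pi_t}(Q,P)$. Hence
$$B_t(\pi_t)\le\sqrt3\,U_t(\pi_t)+4H|\Omega|\,\mathrm{TV}_{\pi_t}(Q,P).\tag{10}$$

The true features do not depend on the estimates, and they satisfy $\|\phi_t\|_2^2\le2\le\beta$. For each $(h,o,a)$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_{t=1}^T\mathbf 1\{\pi_t(\tau_h^t,o)=a\}\,\|\phi_t\|_{\Sigma^{-1}}^2\le4|\Omega|\ln(1+T),$$
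where $\Sigma$ is the matrix at the start of episode $t$.

The quantity $U_t(\pi_t)$ is the conditional mean of a variable in $[0,\sqrt2H|\Omega|]$. By the Cauchy–Schwarz and Azuma inequalities, with probability at least $1-\delta/4$,
$$\sum_{t=1}^TU_t(\pi_t)=O\Big(H|\Omega|^{3/2}\sqrt{|A|\beta T\ln T}\Big).$$
Substitute (8) into (10), substitute the result into (9), and sum over $t$. The regret is
$$O\Big(H^3\Lambda^2|\Omega|^4\sqrt{|A|\beta T\ln T}\Big),$$
as claimed. ∎
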